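# Overcomplete Equilibria of Closed-Loop Transcription Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop transcription (CTRL) trains an encoder and a decoder through a zero-sum game with three rate reduction terms. Pai et al. (2022) removed one term and proved that equilibria of the remaining game place the classes on orthogonal subspaces. They left the full game open. We show that their guarantee does not extend to it, and we determine what replaces it. Take $k\ge4$ balanced classes, each rich enough to fill the $d$-dimensional feature space, with $k+2$ dividing $2d$. At high precision, every equilibrium has class dimensions summing to at least $2kd/(k+2)$, so the class subspaces are linearly dependent. If the decoded features are unconstrained, the equilibrium representations are exactly the tight fusion frames of that redundancy. In the same model we find the sharp weight on the restored term at which redundancy appears. For any fixed positive weight and fixed precision, the class dimensions sum to $\Omega(d\sqrt{k/\log k})$.

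## 1 Motivation and Context

A discriminative representation should assign different classes to independent subspaces of the feature space. The CTRL framework of Dai et al. (2022) pursues this goal with a game whose utility has three terms. They measure the quality of the features, the quality of the decoded features, and the discrepancy between the two.

Pai et al. (2022) analyze a simpler game, CTRL-MSP, which omits the second term. They prove that its equilibria are injective, discriminative and consistent when the data lie on independent subspaces that fit together in the feature space. They suggest that restoring the term could stop the encoder from adding noise dimensions to the classes, and they state the analysis of the full game as an open problem.

We show that the term, in the form used by CTRL, has the opposite effect. The decoder can either reproduce the features or output zero. For orthogonal classes at high precision, zero is cheaper as soon as $k\ge3$. The encoder then gains by enlarging the classes until the two options cost the same, which happens at class dimension $2d/(k+2)$ rather than $d/k$. Such arrangements exist for every $k\ge4$, and we prove that no other decoder can exploit them.

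### 1.1 Related Works

**Closed-loop games.** The closest work is Pai et al. (2022), whose function classes and order of play we keep. The three-term game is due to Dai et al. (2022) and appears as CTRL-Multi in Buchanan et al. (2026). We know of no earlier characterization of its equilibria.

**Rate reduction.** Yu et al. (2020) characterize maximizers of the rate reduction under rank constraints. Wang et al. (2024, 2026) study its regularized landscape, where local maximizers are orthogonal, and Zhou et al. (2026) study its limits under distribution shift. These works have no adversarial decoder.

**Frames and matrix analysis.** Kruglyak, Rabanovich and Samoilenko (2002) determined which scalar operators are sums of $k$ projections. Casazza et al. (2011) and Bownik et al. (2011) characterize the possible ranks. The frame facts in Lemma A.2 are known, and we include proofs for completeness. Our convexity argument builds on the geodesic convexity of the S-divergence (Sra, 2011). Appendix D borrows ideas from the Gaussian form of the Brascamp–Lieb inequality (Bennett et al., 2008) and from Harder–Narasimhan polygons (Harder and Narasimhan, 1975).

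## 2 Preliminaries

### 2.1 Rate Reduction

The data $X=[X_1,\dots,X_k]\in\mathbb R^{d_x\times n}$ consist of $k\ge2$ classes. Throughout, each class has $n/k$ columns. Let $\mathcal S_j=\operatorname{Col}(X_j)$. For an encoder $f:\mathbb R^{d_x}\to\mathbb R^d$ and a decoder $g$, write $Z=f(X)$ and $\hat Z=(f\circ g\circ f)(X)$, with class blocks $Z_j$ and $\hat Z_j$.

Fix a precision $\epsilon>0$. A matrix $Y$ with $n'$ columns has coding rate $R(Y)=\frac12\log\det(I+\frac{d}{n'\epsilon^2}YY^\top)$. The two rate reductions are

$$\Delta R(Z\mid\Pi)=R(Z)-\frac1k\sum_jR(Z_j),\qquad \Delta R(Y,Y')=R([Y,Y'])-\tfrac12R(Y)-\tfrac12R(Y').$$

Put $s=\epsilon^{-2}$ and $L=\log(1+s)$. The symbols $O$, $o$ and $\sim$ refer to $\epsilon\to0$ with $k$, $d$ and the weight $\lambda$ below fixed. They are uniform over data and equilibria.

### 2.2 Game Theoretic Formulation

**Definition 1 (CTRL$_\lambda$ Game).** Let $\lambda\in[0,1]$. The encoder moves first and picks a linear $f$ with $\|Z_j\|_F^2\le n/k$ for all $j$. The encoder maximizes, and the decoder minimizes,

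$$u_\lambda=\Delta R(Z\mid\Pi)+\lambda\,\Delta R(\hat Z\mid\Pi)+\sum_j\Delta R(Z_j,\hat Z_j).$$

We consider two kinds of decoder.

1. A *linear decoder* picks any linear $g$, as in Pai et al.
2. A *free decoder* picks $\hat Z\in\mathbb R^{d\times n}$ directly. This is the unconstrained features idealization of an expressive network (Mixon et al., 2020).

A Stackelberg equilibrium consists of an encoder $f_\star$ maximizing $\inf u_\lambda$ and a decoder attaining that infimum. With a linear decoder, $\lambda=0$ gives CTRL-MSP and $\lambda=1$ gives CTRL. Every pure Nash equilibrium of a zero-sum game is also a Stackelberg equilibrium, so our necessary conditions cover simultaneous play.

### 2.3 Tight Fusion Frames and Redundancy

A *$\sigma$-frame* is a family of $k$ orthogonal projections $E_j$ on $\mathbb R^d$, of common rank $r$, with $\sum_jE_j=\sigma I$. Thus $\sigma=kr/d$. Such families are known as tight fusion frames. Their subspaces are orthogonal when $\sigma=1$ and linearly dependent when $\sigma>1$. We call $f$ a *$\sigma$-frame encoder* if $Z_jZ_j^\top=\frac{n}{kr}E_j$ for some $\sigma$-frame.

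The *redundancy* of an arbitrary encoder is

$$\rho(f)=\frac{\sum_jR(Z_j)}{dL/2}.$$

The denominator is the largest possible value of $R(Z)$. A $\sigma$-frame encoder has $\rho=\sigma+o(1)$. Each nonzero singular value of $Z_j$ contributes at most $\frac12(L+\log d)$ to $R(Z_j)$, so

$$\sum_j\operatorname{rank}Z_j\ \ge\ \rho(f)\,\frac{dL}{L+\log d}.\tag{1}$$

## 3 Multiple-Subspace Pursuit via the Full CTRL Game

We work in the regime that motivates the extra term, where the game must select the class dimensions.

**Assumption 2.**

1. (Independent classes.) $\dim\sum_j\mathcal S_j=\sum_j\dim\mathcal S_j$.
2. (Rich classes.) $\dim\mathcal S_j\ge d$ for every $j$.

The second condition replaces the requirement $\sum_j\dim\mathcal S_j\le d$ of Pai et al. In their model of subspaces with Gaussian noise, Assumption 2 holds almost surely at every positive noise level whenever $d_x\ge n\ge kd$.

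This change does not by itself destroy orthogonality. The following baseline is a variant of results of Yu et al. (2020) and Wang et al. (2024).

**Proposition 3 (CTRL-MSP Remains Orthogonal).** *Under Assumption 2, let $\lambda=0$, $k\mid d$ and $\epsilon\le1/2$. Every equilibrium encoder has pairwise orthogonal subspaces $f_\star(\mathcal S_j)$.*

Restoring the omitted term changes the answer on the same data.

**Theorem 4 (CTRL Equilibria Are Overcomplete).** *Under Assumption 2, let $\lambda=1$, $k\ge4$ and $(k+2)\mid2d$. With either kind of decoder, an equilibrium exists, and every equilibrium has the following properties.*

1. *(Inflated classes.) For every $\epsilon>0$,*
$$\frac{2k}{k+2}-\frac9L\ \le\ \rho(f_\star)\ \le\ \frac{2k}{k+2}+\frac{2k}{L}.$$
2. *(Dependent subspaces.) For all sufficiently small $\epsilon$,*
$$\sum_j\dim f_\star(\mathcal S_j)\ \ge\ \frac{2k}{k+2}\,d\ >\ d.$$

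For example, take $k=10$ and $d=120$. At high precision, the class dimensions sum to at most $120$ under CTRL-MSP and to at least $200$ under CTRL.

With a free decoder, we can solve the game exactly.

**Theorem 5 (Stackelberg Equilibria of CTRL).** *In the setting of Theorem 4, let the decoder be free and let $\epsilon$ be sufficiently small in terms of $k$ and $d$.*

1. *(Frame encoder.) An encoder belongs to an equilibrium if and only if it is a $\frac{2k}{k+2}$-frame encoder. In particular, each class is isotropic on a subspace of dimension exactly $2d/(k+2)$.*
2. *(Vanishing decoder.) At every equilibrium and for every $j$,*
$$\frac{\|\hat Z_j\|_F^2}{\|Z_j\|_F^2}\ \sim\ \epsilon\,\sqrt{\frac{k+2}{2(k-2)}}.$$

The proofs are in Appendices A–C. The decoder's problem is geodesically convex, so its best response to a frame can be computed. For a general encoder, we construct a response whose cost has an upper bound depending only on the eigenvalues of the class covariances. That bound is exact on frames, and we show that frames maximize it.

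## 4 Generalization to Other Weights, Precisions and Function Classes

### 4.1 The Sharp Weight

We next ask how much weight the restored term can carry. Let $\Gamma_k$ be the set of $\sigma>0$ for which $\sigma I$ is a sum of $k$ orthogonal projections on some $\mathbb R^q$ with $q\ge1$. Define

$$v_\lambda(\sigma)=\min\Big\{1+\frac{k-2}{2k}\sigma,\ (1+\lambda)\Big(1-\frac\sigma k\Big)\Big\},\qquad \lambda_k=\frac{k^2-k+2}{2k(k-2)}.$$

**Theorem 6 (Phase Diagram).** *Under Assumption 2, let $k\ge3$ and let the decoder be free. If $v_\lambda$ has a unique maximizer $\sigma_\star$ on $\Gamma_k$, and $\mathbb R^d$ carries a $\sigma_\star$-frame, then $\rho(f_\star)\to\sigma_\star$ as $\epsilon\to0$.*

*If $k(k-1)\mid d$, the equilibria fall into three phases.*

1. *(Consistent.) If $\lambda<\frac{k}{2k-2}$, then $\rho(f_\star)\to1$ and $\sum_j\Delta R(Z_j,\hat Z_j)=o(L)$.*
2. *(Collapsed decoder.) If $\frac{k}{2k-2}<\lambda<\lambda_k$, then $\rho(f_\star)\to1$ and $R(\hat Z)=o(L)$.*
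3. *(Overcomplete.) If $\lambda>\lambda_k$, then $\liminf\rho(f_\star)\ge\frac{k}{k-1}$.*

Since $\lambda_3=4/3$ and $\lambda_4=7/8$, four is the exact number of classes at which the limiting redundancy of CTRL with a free decoder first exceeds one.

### 4.2 Many Classes

Theorem 6 fixes $k$ and lets $\epsilon\to0$. At fixed precision, no positive weight works for all $k$.

**Theorem 7 (Unbounded Overcompleteness).** *Under Assumption 2, let $0<\lambda\le1$, $\epsilon\le1$ and $k\mid d$. With either kind of decoder, every equilibrium satisfies*

$$\frac1d\sum_j\dim f_\star(\mathcal S_j)\ \ge\ \frac{\lambda}{10}\sqrt{\frac{k}{\log(1+k/\epsilon^2)}}-1.$$

Independent class subspaces therefore require $1+k/\epsilon^2\ge e^{\lambda^2k/400}$. By contrast, $\epsilon=1/2$ suffices for all $k$ when $\lambda=0$.

### 4.3 Arbitrary Data and Nonlinear Maps

The next two results need neither Assumption 2 nor linearity. In particular, the first applies to balanced data under the original assumptions of Pai et al.

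**Proposition 8 (Orthogonality Forces Collapse).** *Let $0<\lambda\le1$. Fix any encoder, and let $\hat Z$ be a best response from any decoder class that can produce $\hat Z=0$. Then*

$$\Big(\frac{2\lambda k}{k+2\lambda}-1\Big)R(\hat Z)\ \le\ \sum_jR(Z_j)-R(Z)+kd\log2.$$

*If $\lambda>\frac k{2k-2}$ and the class features are pairwise orthogonal, then $\|\hat Z\|_F^2/n=O(\epsilon^2)$.*

Practical encoders normalize their outputs, which rules out $\hat Z=0$. A constant decoder then plays almost the same role.

**Proposition 9 (Normalized Encoders).** *Let $\lambda=1$ and $k\ge4$. Let the encoder class consist of maps into the unit sphere and contain a $\frac{2k}{k+2}$-frame encoder. Let the decoder class contain a constant map. Every equilibrium satisfies*

$$\rho(f_\star)\ \ge\ \frac{2k}{k+2}-\frac{k^2}{(k-2)d}\cdot\frac{\log(1+ds)}{L}-\frac9L.$$

For $k=10$ and $d=120$, the right side tends to $25/16$.

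## 5 Conclusion

The omission made in CTRL-MSP is essential to its guarantee. In the full game, the decoder's option to collapse rewards the encoder for enlarging the classes, and overcomplete frames replace orthogonal subspaces.

Our results concern global equilibria with balanced classes and do not describe training dynamics. The constants are too large to decide cases such as $k=10$ with $\epsilon$ near one. Theorem 6 controls rates only to leading order. Exact orthogonality below $\lambda_k$, and the exact equilibria for a linear decoder, remain open.

# Appendix

Appendix A sets up the matrix form of the game and proves the baseline. Appendix B analyzes the decoder and proves the nonasymptotic bounds. Appendix C gives the exact equilibria, and Appendix D gives the phase diagram.

## A Matrix Form of the Game

Write $\ell=\log\det$ and set

$$P_j=I+\frac{kds}{n}Z_jZ_j^\top,\qquad Q_j=I+\frac{kds}{n}\hat Z_j\hat Z_j^\top,\qquad T=\sum_j\ell(P_j)=\rho\,dL.$$

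Bars denote averages over $j$. Define

$$J(P)=\ell(\bar P)-\frac1k\sum_j\ell(P_j),\qquad \delta(A,B)=\ell\Big(\frac{A+B}2\Big)-\frac{\ell(A)+\ell(B)}2.$$

Both are nonnegative by concavity. The utility is

$$2u_\lambda=J(P)+K(Q),\qquad K(Q)=\lambda J(Q)+\sum_j\delta(P_j,Q_j).$$

Let $V(f)=J(P)+\inf K$, with the infimum over the decoder's choices. We also write

$$\beta=\frac\lambda k\le\frac12,\qquad w=\frac12+\beta,\qquad \mu_\star=\frac\lambda w=\frac{2\lambda k}{k+2\lambda}.$$

The norm constraint says $\operatorname{tr}P_j\le d(1+s)$. Hence

$$\ell(\bar P)\le dL,\quad\text{with equality if and only if }\bar P=(1+s)I.\tag{2}$$

Under Assumption 2, the encoder can realize any $P_j\succeq I$ satisfying the trace constraints, because $f$ can be prescribed separately on each $\mathcal S_j$. The free decoder can realize any $Q_j\succeq I$, because $n/k\ge d$. Both decoders can produce $\hat Z=\gamma Z$ for any scalar $\gamma$; the linear one uses $g=\gamma f^+$.

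We use two matrix facts. First, Fischer's inequality applied to $I+Y^\top Y$, where $Y=[Y_1,\dots,Y_k]$, gives

$$\ell\Big(I+\sum_jY_jY_j^\top\Big)\le\sum_j\ell(I+Y_jY_j^\top),\tag{3}$$

with equality exactly when the column spaces are pairwise orthogonal. Second, let $A\succ0$, let $Y$ be symmetric, and put $E=A(I+A)^{-1}$. The first two derivatives of $t\mapsto\ell(e^{tY}+A)$ at zero are

$$\operatorname{tr}Y(I-E)\qquad\text{and}\qquad\|E^{1/2}Y(I-E)^{1/2}\|_F^2.\tag{4}$$

**Lemma A.1.** *The game in Definition 1 has an equilibrium with either kind of decoder.*

*Proof.* For fixed $f$, the attainable $\hat Z$ form a linear space. On it, $K$ is continuous and tends to infinity with $\|\hat Z\|_F$, so a best response exists.

The function $V$ is an infimum of continuous functions of $f$, hence upper semicontinuous. Redefining $f$ to vanish on $(\sum_j\mathcal S_j)^\perp$ preserves $Z$ and cannot enlarge the set of attainable $\hat Z$. It therefore cannot decrease $V$. Encoders vanishing there form a compact set, so $V$ attains its maximum. ∎

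**Lemma A.2.** *The space $\mathbb R^d$ carries a $\sigma$-frame in each of these cases:*

1. *$k\mid d$ and $\sigma\in\{1,\dots,k\}$;*
2. *$(k-1)\mid d$ and $\sigma=k/(k-1)$;*
3. *$k\ge4$, $(k+2)\mid2d$ and $\sigma=2k/(k+2)$.*

*Moreover, $\Gamma_k\subset\{1\}\cup[k/(k-1),k]$.*

*Proof.* For case 1, split the coordinates into $k$ equal blocks. Give class $j$ the blocks $j,\dots,j+\sigma-1$ modulo $k$.

For any $q\le k$, choose an orthogonal $W$ on $\mathbb R^q$ whose eigenvalues are distinct $k$th roots of unity, block diagonal with irreducible blocks of size one or two. Let $E$ be a rank $r$ projection with constant diagonal. The symmetric matrix $\sum_{j=1}^kW^jEW^{-j}$ commutes with $W$, so it is block diagonal and scalar on each block. Taking block traces shows that it equals $(kr/q)I$.

We may take $E_{ab}=1/q$ for $r=1$, and $E_{ab}=\frac2q\cos\frac{2\pi(a-b)}q$ for $r=2$ and $q\ge3$. Direct sums of the rank one construction give case 2, and case 3 for even $k$.

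Next suppose that projections of ranks $r_j$ on $\mathbb R^q$ sum to $\sigma I$ with $\sigma>1$. Collect orthonormal bases of their ranges in a matrix $U$ with $\sum_jr_j=\sigma q$ columns. Then $\sigma I-U^\top U$ is $\sigma$ times a projection of rank $(\sigma-1)q$, and its diagonal blocks are $(\sigma-1)I_{r_j}$.

Factor it as $(\sigma-1)\tilde U^\top\tilde U$, with $\tilde U$ of full row rank. The blocks of $\tilde U$ define projections of ranks $r_j$ on $\mathbb R^{(\sigma-1)q}$ summing to $\frac{\sigma}{\sigma-1}I$. This is the Naimark complement. Applied to $k$ planes in $\mathbb R^{k-2}$, it gives $k$ planes in $\mathbb R^{k+2}$. Direct sums give case 3 for odd $k$.

The complement also shows $r_j\le(\sigma-1)q$. Summing over $j$ gives $\sigma\ge k/(k-1)$. Finally, every $\sigma\in\Gamma_k$ lies in $[1,k]$, since $E_j\preceq\sigma I\preceq kI$ for some nonzero $E_j$. ∎

*Proof of Proposition 3.* Here $V=J(P)$. Let $\theta(a)=\log(1+a)-\frac1k\log(1+ka)$. By (3), $J(P)\le\operatorname{tr}\theta(\bar P-I)$, with equality only for orthogonal classes.

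The function $\theta$ is increasing, convex below $k^{-1/2}$, and concave above it. Its tangent at $s\ge4$ has intercept $\gamma(s)-\gamma(ks)/k$, where $\gamma(a)=\log(1+a)-\frac a{1+a}$. The function $\gamma(a)-a\gamma'(a)$ is positive at $4$ and increasing for $a>1$. So $\gamma(a)/a$ decreases on $[4,\infty)$, and the intercept is positive.

The tangent therefore lies above $\theta$ on $[0,\infty)$, which gives $\operatorname{tr}\theta(\bar P-I)\le d\,\theta(s)$. A $1$-frame encoder has $V=d\,\theta(s)$. Every maximizer thus has equality in (3). ∎

## B The Decoder's Best Response

For $\lambda>0$, put $h(u)=\log\cosh(u/2)$ and

$$H(y)=\min_z\{\beta(e^z-1-z)+h(y-z)\}.$$

The minimizer $z(y)$ is unique, and $\xi=H'(y)$ satisfies

$$\xi=\beta(e^z-1)=\tfrac12\tanh\frac{y-z}2,\qquad e^y=\Big(1+\frac\xi\beta\Big)\frac{1+2\xi}{1-2\xi}.\tag{5}$$

Thus $z(y)$ lies between $0$ and $y$. The function $H'$ increases from $-\beta$ to $1/2$, with $H(0)=H'(0)=0$. Differentiating (5) shows that $H''(y)\to0$ as $y\to\infty$.

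With $\eta(y)=\max\{y/2,-\beta y\}$, we have

$$\eta(y)-O(1)\le H(y)\le\eta(y).\tag{6}$$

The upper bound follows from the range of $H'$. For the lower bound, $\eta$ is subadditive, and each summand defining $H$ is at least $\eta$ of its argument minus a constant.

Let $N=kd$, and list the logarithms of all eigenvalues of $P_1,\dots,P_k$ as $x_1\ge\dots\ge x_N\ge0$. For a $\sigma$-frame encoder with $\sigma<k$, put

$$m=\sigma/k,\qquad p_\star=1+s/m,\qquad x_\star=\log p_\star.$$

Then $P_j=I+(s/m)E_j$. Exactly $\sigma d$ of the $x_i$ equal $x_\star$, and the rest vanish.

**Lemma B.1.** *Let $\lambda>0$. For every encoder and every $c\ge0$,*

$$\min_{Q_j\succeq I}K(Q)\le\sum_iH(x_i-c).\tag{7}$$

*For a $\sigma$-frame encoder with $\sigma<k$, equality holds at the unique root $c_\star\in(0,x_\star)$ of $\sum_iH'(x_i-c)=0$. The minimizer is then unique, has the form $Q_j=q_1E_j+q_0(I-E_j)$, and satisfies $\bar Q=e^{c_\star}I$.*

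*Proof.* Give $Q_j$ the eigenvectors of $P_j$, and replace each eigenvalue $e^{x_i}$ by $e^{c+z_i}$, where $z_i=z(x_i-c)$. Since $c+z_i$ lies between $c$ and $x_i$, we have $Q_j\succeq I$. Concavity gives

$$\ell(\bar Q)\le dc+e^{-c}\operatorname{tr}\bar Q-d.\tag{8}$$

Hence $\lambda J(Q)\le\beta\sum_i(e^{z_i}-1-z_i)$. Also $\sum_j\delta(P_j,Q_j)=\sum_ih(x_i-c-z_i)$. Adding these proves (7).

For a frame encoder, this $Q$ has the stated form, so $\bar Q$ is scalar. At $c=c_\star$, equation (5) gives $\sum_i(e^{z_i}-1)=0$. Thus $\bar Q=e^{c_\star}I$, and (8) is an equality. The gradient of $K$ in $Q_j$ is

$$\beta\bar Q^{-1}-wQ_j^{-1}+(P_j+Q_j)^{-1}.$$

After multiplication by $Q_j$, its eigenvalues are $\beta(e^{z_i}-1)-\frac12\tanh\frac{x_i-c_\star-z_i}2$. These vanish by (5), so $Q$ is stationary.

Any other positive definite tuple is reached at $t=1$ along a curve $Q_j(t)=Q_j^{1/2}e^{tY_j}Q_j^{1/2}$, with the $Y_j$ symmetric and not all zero. Along it, $\ell(Q_j(t))$ is affine. By Cauchy–Binet, $\det\bar Q(t)$ and $\det(P_j+Q_j(t))$ are nonnegative combinations of exponentials in $t$, so their logarithms are convex. Thus $K(Q(t))$ is convex, and (4) makes its second derivative at zero positive. The stationary tuple is therefore the unique global minimizer. ∎

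**Lemma B.2.** *Against any decoder class, a $\sigma$-frame encoder with $1\le\sigma<k$ satisfies*

$$V\ge dL\,v_\lambda(\sigma)-O(1).\tag{9}$$

*If also $\sigma\ge\mu_\star$, then for every $\epsilon>0$,*

$$\frac Vd\ge(1+\lambda)(L-mx_\star)-4\log2\cdot\frac{\lambda^2(1-m)}{\sigma}.\tag{10}$$

*Proof.* We have $J(P)=d(L-mx_\star)$ and $x_\star=L+O(1)$. This settles $\lambda=0$, so assume $\lambda>0$. Lemma B.1 and (6) give

$$\frac Kd\ge\frac\sigma2(x_\star-c_\star)+\lambda(1-m)c_\star-O(1)\ge x_\star\min\Big\{\frac\sigma2,\lambda(1-m)\Big\}-O(1).$$

This proves (9).

For (10), write the minimizer as $q_1=p_\star e^a$ and $q_0=e^b$. The function

$$J(Q)/d=\log\big(mp_\star e^a+(1-m)e^b\big)-m(x_\star+a)-(1-m)b$$

is convex in $(a,b)$. Its gradient at the origin is $(\omega,-\omega)$, where $\omega=\frac{s(1-m)}{1+s}\le1-m$. Therefore

$$\frac Kd\ge\frac{\lambda J(P)}d+\big[\lambda\omega a+\sigma h(a)\big]+\big[-\lambda\omega b+(k-\sigma)h(b)\big].$$

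For $|\xi|\le1/2$,

$$\sup_u\{\xi u-h(u)\}=\sum_{i\ge1}\frac{(2\xi)^{2i}}{2i(2i-1)}\le4\xi^2\log2.$$

This applies to both brackets. Indeed, $\sigma\ge\mu_\star$ gives $\lambda\omega/\sigma\le1/2$, while $\lambda\omega/(k-\sigma)\le\beta\le1/2$. The brackets sum to at least

$$-4\log2\cdot\lambda^2\omega^2\Big(\frac1\sigma+\frac1{k-\sigma}\Big)\ge-4\log2\cdot\frac{\lambda^2(1-m)}\sigma.\qquad∎$$

*Proof of Theorem 4.* Existence is Lemma A.1. Use the frame from Lemma A.2 with $\sigma=\mu_\star=\frac{2k}{k+2}$. Here $(1-m)/\sigma=1/2$ and $mx_\star\le mL+m\log(1/m)\le mL+1/e$. By (10),

$$V(f_\star)/d\ge\frac{2k}{k+2}L-\frac2e-2\log2\ge\frac{2k}{k+2}L-2.13.\tag{11}$$

The response $\hat Z=Z$ costs $K=J(P)$. The response $\hat Z=0$ costs $K\le T/2$. By (2),

$$V(f_\star)/d\le L\min\Big\{2\Big(1-\frac\rho k\Big),\ 1+\frac{k-2}{2k}\rho\Big\}.$$

Both expressions in the minimum equal $\frac{2k}{k+2}$ at $\rho=\mu_\star$. Comparison with (11) gives

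$$-\frac{2k}{k-2}\cdot\frac{2.13}L\le\rho-\mu_\star\le\frac k2\cdot\frac{2.13}L,$$

which proves part 1. Part 2 follows from (1), because $\mu_\star d$ is an integer. ∎

*Proof of Proposition 9.* Inequality (11) still holds. A constant decoder makes all $Q_j$ equal, with $\ell(Q_j)=\log(1+ds)$, so $J(Q)=0$. Since $(P_j+Q_j)/2\preceq P_j+Q_j-I$, inequality (3) gives $\delta(P_j,Q_j)\le\frac12\ell(P_j)+\frac12\ell(Q_j)$. Hence

$$V(f_\star)\le dL\Big(1+\frac{k-2}{2k}\rho\Big)+\frac k2\log(1+ds).$$

Comparison with (11) gives the claim. ∎

*Proof of Theorem 7.* Let $\Lambda=\lambda\sqrt{k/\log(1+ks)}$. We may assume $\Lambda\ge10$. Then $\sigma=\lceil\Lambda\rceil$ satisfies $\mu_\star<\sigma\le1.1\Lambda<k$. Lemma A.2 and (10) give

$$\frac{V(f_\star)}d\ge(1+\lambda)L-\frac{2\sigma\lambda^2}{\Lambda^2}-\frac{4\lambda^2\log2}\sigma\ge(1+\lambda)L-\frac{5\lambda^2}\Lambda.$$

Let $t=d^{-1}\sum_j\operatorname{rank}Z_j$, and let the decoder play $\hat Z=e^{-u/2}Z$ with $u\ge0$. Each nonzero singular value contributes at most $h(u)\le u^2/8$ to $\sum_j\delta(P_j,Q_j)$. Also

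$$J(Q)/d\le\log(1+se^{-u})\le L-u/2+u^2/8,$$

because the middle expression has slope at most $-1/2$ at zero and second derivative at most $1/4$. Taking $u=2\lambda/(1+t)$ gives

$$\frac{V(f_\star)}d\le(1+\lambda)L-\frac{\lambda u}2+\frac{(1+t)u^2}8=(1+\lambda)L-\frac{\lambda^2}{2(1+t)}.$$

Thus $1+t\ge\Lambda/10$. ∎

## C Proof of Theorem 5

Here $\beta=1/k$. Put $M=\mu_\star d$, so that $M/2=(N-M)/k$. Let $p_\star$, $x_\star$ and $c_\star$ be the quantities attached to a $\mu_\star$-frame. By Lemma B.1, all such frame encoders have the same value, which we call $V_0$.

**Step 1: the decoder's scale.** The equation for $c_\star$ can be written as

$$\tfrac12-H'(x_\star-c_\star)=\tfrac k2\big(H'(-c_\star)+\tfrac1k\big).$$

At least one of $c_\star$ and $x_\star-c_\star$ is at least $x_\star/2$. So the common value of the two sides tends to zero, and both quantities tend to infinity. By (5), as $y\to\infty$,

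$$\tfrac12-H'(y)\sim\frac{k+2}2e^{-y},\qquad H'(-y)+\tfrac1k\sim\frac{k+2}{k(k-2)}e^{-y}.$$

Substituting gives

$$e^{2c_\star}\sim\frac{p_\star}{k-2}\sim\frac{(k+2)s}{2(k-2)}.\tag{12}$$

In particular, $c_\star=L/2+O(1)$.

**Step 2: locating the eigenvalues.** Let $f$ be any encoder with $V(f)\ge V_0$. By (7), for every $c\ge0$,

$$V(f)\le\ell(\bar P)+\sum_i\big[H(x_i-c)-x_i/k\big].\tag{13}$$

Take $c=x_M$ and use $H\le\eta$. The terms in $c$ cancel, leaving

$$V(f)\le dL+\frac{k-2}{2k}\sum_{i\le M}x_i-\frac2k\sum_{i>M}x_i.$$

On the other hand, (9) gives $V_0\ge dL+\frac{k-2}{2k}ML-O(1)$. Since $0\le x_i\le L+\log d$, it follows that

$$x_i=L+O(1)\quad(i\le M),\qquad x_i=O(1)\quad(i>M).$$

**Step 3: exact optimality.** Define $\phi(p)=H(\log p-c_\star)-\frac1k\log p$. Evaluating derivatives of $H$ at $\log p-c_\star$, we have

$$p\phi'(p)=H'-\tfrac1k,\qquad p^2\phi''(p)=H''-H'+\tfrac1k.$$

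Thus $\phi$ is strictly decreasing on $[1,e^{c_\star}]$. On $[e^{3L/4},\infty)$ we have $H'\to1/2$ and $H''\to0$ uniformly. For small $\epsilon$, $\phi$ is therefore strictly increasing and strictly concave there.

By Step 2, $p_i=e^{x_i}$ lies in the first interval for $i>M$ and in the second for $i\le M$. The second interval also contains $p_\star$. With $\tau=\phi'(p_\star)>0$, we obtain

$$\phi(p_i)\le\begin{cases}\phi(p_\star)+\tau(p_i-p_\star),&i\le M,\\ \phi(1)+\tau(p_i-1),&i>M.\end{cases}$$

Equality requires $p_i=p_\star$ and $p_i=1$, respectively. The trace constraints give $\sum_ip_i\le N(1+s)=Mp_\star+N-M$. Summing, and using (2) and (13) at $c=c_\star$, yields

$$V(f)\le dL+M\phi(p_\star)+(N-M)\phi(1)=V_0.$$

So $V_0$ is the maximum, and every frame encoder attains it.

For any maximizer, all these inequalities are equalities. Hence $P_j=I+(s/m)E_j$ for projections $E_j$ whose ranks sum to $M$. Each trace constraint gives $\operatorname{rank}E_j\le md=M/k$, so the ranks are equal. Equality in (2) gives $\sum_jE_j=\mu_\star I$. This proves part 1.

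Finally, Lemma B.1 gives $\operatorname{tr}Q_j=de^{c_\star}$ for every $j$. The ratio in part 2 is therefore $(e^{c_\star}-1)/s$, and (12) completes the proof. ∎

## D Proofs of Proposition 8 and Theorem 6

We express the value of an encoder through a single concave function. For $0\le\mu\le k$ and $C\succ0$, let

$$F_\mu(C)=\sum_j\ell(C+P_j)-(k-\mu)\ell(C),\qquad\Psi(\mu)=\inf_{C\succ0}F_\mu(C).$$

Letting $C$ tend to infinity or zero gives $\Psi(0)=0$ and $\Psi(k)=T$. As an infimum of affine functions with finite endpoint values, $\Psi$ is concave and continuous on $[0,k]$.

Applying (3) to the matrices $C^{-1/2}P_jC^{-1/2}$ gives

$$F_1(C)\ge\ell\Big(C+\sum_jP_j\Big)\ge\ell(\bar P)+d\log k.\tag{14}$$

The choice $C=\sum_jP_j$ then shows that $\Psi(1)=\ell(\bar P)+O(1)$.

**Lemma D.1.** *For $0<\lambda\le1$ and every $Q$,*

$$K(Q)\ge w\big[\ell(\bar P)+(\mu_\star-1)\ell(\bar Q)\big]-\beta T-kd\log2.\tag{15}$$

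*For a free decoder and $0\le\lambda\le1$,*

$$V(f)=\Psi(1)+w\Psi(\mu_\star)-\frac{1+\lambda}k\Psi(k)+O(1).\tag{16}$$

*Proof.* For $\lambda=0$, (16) is immediate. Otherwise put $C=\sum_jQ_j$. The function $A\mapsto\ell(A+P_j)-\ell(A)$ is decreasing in the semidefinite order, and $w\le1$. Hence

$$\ell(P_j+Q_j)-w\ell(Q_j)\ge(1-w)\ell(P_j)+w\big[\ell(C+P_j)-\ell(C)\big].$$

Summing over $j$ gives

$$K(Q)\ge wF_{\mu_\star}(C)-\beta T-kd\log2-\lambda d\log k.$$

This proves the lower bound in (16). Since $F_{\mu_\star}(C)=F_1(C)+(\mu_\star-1)\ell(C)$, inequality (14) also gives (15).

For $0<\mu<k$, the bound $F_\mu(C)\ge k\ell(C+I)-(k-\mu)\ell(C)$ shows that a minimizer $C_\mu$ exists. It satisfies $\sum_j(C_\mu+P_j)^{-1}=(k-\mu)C_\mu^{-1}$. Since $I\preceq P_j\preceq d(1+s)I$, this implies

$$\frac{k-\mu}\mu I\preceq C_\mu\preceq\frac{k-\mu}\mu\,d(1+s)I.\tag{17}$$

Now take $C=C_{\mu_\star}$, which satisfies $C\succeq\frac k{2\lambda}I\succeq I$, and set $Q_j=2(P_j^{-1}+C^{-1})^{-1}$. Then $Q_j\succeq I$, $Q_j\preceq2C$ and $Q_j\preceq2P_j$. Also

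$$\ell(Q_j)=d\log2+\ell(P_j)+\ell(C)-\ell(C+P_j).$$

Substitution gives $K(Q)\le w\Psi(\mu_\star)-\beta T+O(1)$, which completes (16). ∎

*Proof of Proposition 8.* The derivation of (15) used no assumption on the data or the encoder. Comparison with the zero response gives $K(Q)\le T/2$. Combining this with (15) and $w\ge1/2$ yields

$$(\mu_\star-1)\ell(\bar Q)\le T-\ell(\bar P)+2kd\log2,$$

which is the stated inequality.

For orthogonal classes, the matrices $P_j-I$ have at most $d$ nonzero eigenvalues in total. Each such eigenvalue $a$ contributes $\log\frac{1+a}{1+a/k}\le\log k$ to $T-\ell(\bar P)$. The hypothesis on $\lambda$ means $\mu_\star>1$, so $\ell(\bar Q)=O(1)$. The claim follows from $\ell(\bar Q)\ge\log(1+ds\|\hat Z\|_F^2/n)$. ∎

Let $\Gamma_{k,d}$ be the part of $\Gamma_k$ realized in dimensions at most $d$. Taking traces shows that it is finite. The next lemma says that $\Psi$ can bend substantially only near this set.

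**Lemma D.2.** *On each compact interval in $(0,k)\setminus\Gamma_{k,d}$, the function $|\Psi''|$ is bounded by a constant independent of the encoder and of $\epsilon$.*

*Proof.* Use the coordinates $Y\mapsto C_\mu^{1/2}e^YC_\mu^{1/2}$. Put $A_j=C_\mu^{-1/2}P_jC_\mu^{-1/2}$ and $E_j=A_j(I+A_j)^{-1}$. By (4), stationarity says $\sum_jE_j=\mu I$, and the Hessian $\mathcal H$ of $F_\mu$ is given by

$$\langle Y,\mathcal HY\rangle=\sum_j\|E_j^{1/2}Y(I-E_j)^{1/2}\|_F^2.$$

The same formula at other base points shows that $F_\mu$ is strictly convex along these curves. So $C_\mu$ is unique, and it is smooth in $\mu$ by the implicit function theorem. Since $\partial_\mu F_\mu(C)=\ell(C)$,

$$\Psi'(\mu)=\ell(C_\mu),\qquad\Psi''(\mu)=-\langle I,\mathcal H^{-1}I\rangle.\tag{18}$$

It remains to bound $\mathcal H$ from below. Consider all $\mu$ in the interval, all $0\preceq E_j\preceq I$ with $\sum_jE_j=\mu I$, and all symmetric $Y$ with $\|Y\|_F=1$. This set is compact, so it suffices to show that the quadratic form never vanishes on it.

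If it vanishes, then $E_jY=E_jYE_j$ for every $j$. Transposing shows that $E_j$ commutes with $Y$, and hence $(E_j-E_j^2)Y=0$. The restrictions of the $E_j$ to $\operatorname{Col}(Y)$ are then projections summing to $\mu I$. This puts $\mu$ in $\Gamma_{k,d}$, a contradiction. ∎

*Proof of Theorem 6.* Take any sequence of equilibria with $\epsilon\to0$. By (17) and (18), the distance from $\Psi'(\mu)/(dL)$ to $[0,1]$ is at most

$$\frac1L\Big(\Big|\log\frac{k-\mu}\mu\Big|+\log d\Big).$$

The integral of this bound over $(0,k)$ tends to zero. Along a subsequence, $\Psi/(dL)$ therefore converges uniformly to a concave function $\psi$ with $\psi(0)=0$ and slopes in $[0,1]$.

By Lemma D.2, $\psi$ is piecewise affine with breakpoints in $\Gamma_{k,d}$. This set contains $k$, so there is a probability measure $\nu$ on $\{0\}\cup\Gamma_{k,d}$ with

$$\psi(\mu)=\int\min\{\mu,\sigma\}\,d\nu(\sigma).$$

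Set $v_\lambda(0)=0$. On $\{0\}\cup\Gamma_k$ we then have

$$v_\lambda(\sigma)=\min\{1,\sigma\}+w\min\{\mu_\star,\sigma\}-\frac{1+\lambda}k\sigma.$$

By (16), along the subsequence,

$$\frac{V(f_\star)}{dL}\to\int v_\lambda\,d\nu,\qquad\rho(f_\star)\to\int\sigma\,d\nu.$$

By (9), $\int v_\lambda\,d\nu\ge v_\lambda(\sigma)$ whenever $\mathbb R^d$ carries a $\sigma$-frame with $\sigma<k$. Under the first hypothesis of the theorem, $\nu$ must be the point mass at $\sigma_\star$. The sequence was arbitrary, so $\rho(f_\star)\to\sigma_\star$.

For the three phases, put $\sigma_0=k/(k-1)$. Lemma A.2 supplies frames at $1$ and $\sigma_0$, and shows that $\Gamma_k$ has no point strictly between them. The threshold $\lambda_k$ solves

$$(1+\lambda_k)\frac{k-2}{k-1}=\frac32-\frac1k.$$

*Case $\lambda>\lambda_k$.* Here $v_\lambda(\sigma_0)>\frac32-\frac1k\ge v_\lambda(1)$. If $\mu_\star<\sigma_0$, then $v_\lambda$ strictly decreases on $[\sigma_0,k]$, so $\nu$ is the point mass at $\sigma_0$. Otherwise, the bound $v_\lambda(\sigma)\le1+\frac{k-2}{2k}\sigma$ is an equality at $\sigma_0$, which forces $\int\sigma\,d\nu\ge\sigma_0$. This proves phase 3.

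*Case $\lambda<\lambda_k$.* For every $\sigma\ge\sigma_0$,

$$v_\lambda(\sigma)\le(1+\lambda)\frac{k-2}{k-1}<v_\lambda(1).$$

So $\nu$ is the point mass at $1$, and both $T$ and $\ell(\bar P)$ equal $dL+o(L)$. Proposition 8 now gives phase 2.

For phase 1, write $D=\sum_j\delta(P_j,Q_j)$ and $\lambda'=\frac k{2k-2}$. Note that $\lambda'<\lambda_k$, and that the weight $\lambda'$ has $\mu_\star=1$. Inequality (15) at that weight gives

$$\lambda'J(Q)+D\ge dL/2-o(L)=\lambda'J(P)-o(L).$$

Comparison with the response $\hat Z=Z$ gives $\lambda J(Q)+D\le\lambda J(P)$. Multiply this by $\lambda'$ and subtract $\lambda$ times the previous inequality. The result is $(\lambda'-\lambda)D\le o(L)$, which proves phase 1. ∎
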